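# The probabilistic relationship between the assignment problem and its constrained versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent uniform $[0,1]$ costs, the cheapest tour on $n$ cities is known to cost only $\tilde O(1/n)$ more than the cheapest assignment. We show that this is an instance of a general law. Suppose a family $\mathcal F$ of permutations carries a probability measure under which each permutation has mass at most $e^s/n!$, and each set $S$ of edges is used with probability at most $(K/n)^{|S|}$. Then, with high probability, the cheapest member of $\mathcal F$ is within $O(K(1+s)(\ln n)^{13}/n)$ of the optimal assignment. The linear dependence on $s$ is best possible up to logarithmic factors. If the costs are capped at $\ell$, the condition on edge sets is unnecessary: every family of density at least $e^{-s}$ has expected gap $O(\ell s\ln n)$. In the capped model, an algorithm that only tests membership in $\mathcal F$ attains this bound, up to an additive $1/n$, in expected time $O(n^{10}e^s)$.

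## 1 Introduction

Given an $n\times n$ matrix $C=(C(i,j))$, the Assignment Problem (AP) asks for a permutation $\pi$ of $[n]$ whose cost $C(\pi)=\sum_iC(i,\pi(i))$ is least. Write $\mathrm{AP}(C)$ for this least cost. We call the elements of $[n]^2$ edges, and identify a permutation with its $n$ edges $(i,\pi(i))$.

A side constraint restricts the choice to a nonempty family $\mathcal F$ of permutations. The constrained optimum is
$$\mathrm{AP}_{\mathcal F}(C)=\min_{\pi\in\mathcal F}C(\pi).$$
When $\mathcal F$ consists of the cyclic permutations, this is the Asymmetric Traveling-Salesman Problem (ATSP). Throughout, the entries of $C$ are independent and uniform on $[0,1]$, and $\mathcal F$ does not depend on $C$.

Karp [15] discovered that the expected difference between ATSP and AP is $o(1)$. His estimate was improved by Karp and Steele [16] and by Dyer and Frieze [8]. Frieze and Sorkin [13] then proved that
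$$\mathrm{ATSP}(C)-\mathrm{AP}(C)=O\big((\ln n)^2/n\big)\quad\text{whp},\tag{1}$$
where whp means with probability $1-o(1)$ as $n\to\infty$. They also showed that the expected difference is $\Omega(1/n)$. All of these upper bounds come from patching the cycles of an optimal assignment into a tour. Patching has since been adapted to perturbed dense digraphs [11] and to colour constraints [4]. Random budget constraints are studied in [12], and a recent preprint [6] solves the random ATSP exactly in polynomial expected time.

Frieze and Sorkin suggest in passing another way to think about the optimal tour. A fraction $1/n$ of all permutations are tours, so one might expect a tour to occur among the cheapest few assignments. This reasoning uses nothing about cycles. It raises the question whether *every* constraint that is satisfied with reasonable probability is nearly free.

Some hypothesis is needed. The constraint $\pi(1)=1$ also has probability $1/n$, and it raises the optimum by about $C(1,1)$. We show that it is enough to exclude this kind of dependence on particular edges. Say that $\mathcal F$ is **$(s,K)$-spread** if there is a probability measure $\rho$ on $\mathcal F$ such that
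$$\rho(\pi)\le \frac{e^s}{n!}\ \text{ for all }\pi,\qquad \rho\{\pi:\pi\supseteq S\}\le\Big(\frac Kn\Big)^{|S|}\ \text{ for all }S\subseteq[n]^2 .$$
The parameters $s\ge0$ and $K\ge1$ may depend on $n$.

**Theorem 1** *If $\mathcal F$ is $(s,K)$-spread, then whp*
$$\mathrm{AP}_{\mathcal F}(C)-\mathrm{AP}(C)\le c_1K(1+s)\frac{(\ln n)^{13}}{n}.$$

We write $c_1,c_2,\dots$ for positive absolute constants, and $\tilde O$ hides powers of $\ln n$. All estimates are uniform in $\mathcal F$.

The closest earlier result for general families is due to Frankston, Kahn, Narayanan and Park [10, Theorem 1.7]. From the condition on edge sets alone, they obtain $\mathrm{AP}_{\mathcal F}(C)=O(K)$. Theorem 1 uses the bound on $\rho(\pi)$ to replace that constant-factor estimate by an additive one. For example, by Aldous's theorem [1], $\mathrm{AP}_{\mathcal F}(C)\to\zeta(2)$ in probability whenever $K(1+s)=o(n/(\ln n)^{13})$.

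The tours are $(\ln n,O(1))$-spread, so Theorem 1 recovers the rate $\tilde O(1/n)$ of (1), though with a larger power of the logarithm. It applies just as well to constraints for which no patching operation is at hand. Here are two.

**Corollary 2** *Let $k=k(n)\ge1$. Whp $\mathrm{AP}_{\mathcal F}(C)-\mathrm{AP}(C)=\tilde O(k/n)$ when $\mathcal F$ is either of the following families.*

*(a) The permutations consisting of $k$ cycles of prescribed lengths, each length being at least $\ln n$.*

*(b) The tours which, starting from a given depot, visit $a_i$ before $b_i$ for each of $k$ given disjoint pairs $(a_i,b_i)$ of other cities.*

The next theorem shows that the rate $s/n$ is correct up to logarithmic factors, and that every exponentially small family has a gap bounded away from zero with probability at least $1/2$.

**Theorem 3** *Let $n$ be large.*

*(a) For each integer $k$ with $(\ln n)^3\le k\le n/20$ there is a $(3k,30)$-spread family for which $\mathrm{AP}_{\mathcal F}(C)-\mathrm{AP}(C)\ge k/(30n)$ with probability at least $1/2$.*

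*(b) If $|\mathcal F|\le e^{-s}n!$ and $s\ge6$, then $\mathrm{AP}_{\mathcal F}(C)-\mathrm{AP}(C)\ge s^2/(106n^2)$ with probability at least $1/2$.*

Theorem 1 rests on a result about completely arbitrary families. Fix a cap $\ell\in(0,1]$, and write $\bar x=\min(x,\ell)$, entry by entry for vectors and matrices. A suitable cap of order $(\ln n)/n$ whp leaves $\mathrm{AP}(C)$ unchanged; see Lemma 10.

**Theorem 4** *Let $n\ge2$ and $|\mathcal F|\ge e^{-s}n!$. For every cap $\ell$ and every $t\ge0$,*
$$\mathbf E\big(\mathrm{AP}_{\mathcal F}(\bar C)-\mathrm{AP}(\bar C)\big)\le c_2\ell s\ln n,$$
$$\Pr\big(\mathrm{AP}_{\mathcal F}(\bar C)-\mathrm{AP}(\bar C)>c_2\ell(s+t)\ln n\big)\le e^{-t}.$$

The gap vanishes with probability at least $e^{-s}$, so the bounded differences inequality bounds its mean by $O(\ell\sqrt{sn})$. Theorem 4 replaces $\sqrt{sn}$ by $s\ln n$.

In the capped model the argument is constructive. We count an operation on real numbers, the generation of a uniform variable, or a membership test as one step.

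**Theorem 5** *Let $n\ge2$ and $|\mathcal F|\ge e^{-s}n!$. There is a randomized algorithm which, given $C$, $\ell$ and a membership oracle for $\mathcal F$, runs in expected time $O(n^{10}e^s)$ and returns $\sigma\in\mathcal F$ with*
$$\mathbf E\big(\bar C(\sigma)-\mathrm{AP}(\bar C)\big)\le c_2\ell s\ln n+1/n .$$

The time is polynomial for every family of inverse-polynomial density. We do not have a corresponding algorithm for Theorem 1.

## 2 Analysis of the Capped Problem

This section proves Theorem 4. We couple a typical cost matrix with one whose optimal assignment lies in $\mathcal F$, and show that this assignment is nearly optimal for the typical matrix too. The main estimate is Lemma 9. Deducing concentration from a coordinatewise coupling and the chain rule for entropy is the method of Marton [18] and Talagrand [23]. The improvement over the square-root rate comes from the convexity property in Lemma 6.

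For any real square matrix $A$, define the *excess* of a permutation by
$$\mathrm{ex}_A(\sigma)=A(\sigma)-\mathrm{AP}(A)=\max_\pi\big(A(\sigma)-A(\pi)\big).$$
It is nonnegative, convex in $A$, and 1-Lipschitz in each entry. We write $(A,Y)$ for the matrix whose rows are those of $A$ followed by those of $Y$.

**Lemma 6** *Fix a real $(n-m)\times n$ matrix $A$, where $m\ge1$, and probability measures $\mu_0,\mu_1$ on $\mathbb R^n$ with bounded support. Let $Y^z$ have $m$ independent rows with law $(1-z)\mu_0+z\mu_1$. Then $\mathbf E\,\mathrm{AP}(A,Y^z)$ is convex in $z\in[0,1]$. Consequently, if $v(y)$ is the expectation of $\mathrm{AP}(A,Y^0)$ with the first row of $Y^0$ replaced by $y$, then*
$$\mathbf E\,\mathrm{AP}(A,Y^1)\ge\mathbf E\,\mathrm{AP}(A,Y^0)+m\int v\,d(\mu_1-\mu_0).$$

**Proof.** The expectation is a polynomial in $z$ with derivative $m\int v\,d(\mu_1-\mu_0)$ at $0$. It is linear if $m=1$. For $m\ge2$, its second derivative is $m(m-1)$ times an average of integrals
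$$\iint Q(a,b)\,d(\mu_1-\mu_0)(a)\,d(\mu_1-\mu_0)(b),\qquad Q(a,b)=\mathrm{AP}(B,a,b),$$
where $B$ has $n-2$ rows. As $Q$ is continuous, it suffices to prove that $\sum_{a,b}\omega_a\omega_bQ(a,b)\ge0$ for any finite set of rows with weights $\omega_a$ summing to zero.

For any rows $a,b,c,d$, we claim that
$$Q(a,b)+Q(c,d)\ge\min\{Q(c,b)+Q(a,d),\ Q(d,b)+Q(a,c)\}.\tag{2}$$
Regard the four rows as distinct vertices, and superimpose optimal matchings for $(B,a,b)$ and $(B,c,d)$. These four vertices have degree one, and all others have degree two. The alternating path from $a$ enters rows only along the second matching, so it ends at $c$ or $d$. Exchanging the two matchings along this path proves (2).

Fix $d$ and put $M(a,b)=Q(a,b)-Q(a,d)-Q(b,d)$. Then (2) says that $M(a,b)\ge\min\{M(a,c),M(c,b)\}$. So for each $r$ the relation $M(a,b)\ge r$ is symmetric and transitive, and is therefore an equivalence relation on the rows it involves. If $r_0$ is the least value of $M$ on our finite set, then
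$$\sum_{a,b}\omega_a\omega_bQ(a,b)=\sum_{a,b}\omega_a\omega_b\big(M(a,b)-r_0\big)=\int_{r_0}^\infty\ \sum_{\text{classes }I\text{ at level }r}\Big(\sum_{a\in I}\omega_a\Big)^2dr\ge0.\qquad\square$$

Inequality (2) is the known four-point condition for valuated matroids of rank two, which correspond to tree metrics [7, 21]. Similar exchanges are used in [5]. The passage from such a definiteness condition to an inequality between expectations is familiar from the interpolation method; see Salez [20].

Let $\nu$ be a probability measure on $[0,1]^d$ with bounded density $f$, and let $H(\nu)=\int f\ln f$ be its entropy relative to the uniform measure. We use the coupling of Knothe [17] and Rosenblatt [19]. For $u\in[0,1]^d$, successively set
$$x_j=G_j^{-1}(u_j),$$
where $G_j$ is the distribution function of coordinate $j$ under $\nu$, given $x_1,\dots,x_{j-1}$. Call $x$ the *$\nu$-image* of $u$. If $u$ is uniform, then $x$ has law $\nu$ and $u_j=G_j(x_j)$. If $H_j$ is the relative entropy of $G_j$, the chain rule gives $\sum_j\mathbf EH_j=H(\nu)$. The entries of a matrix are always ordered row by row.

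When all rows but one are fixed, AP is a function of the remaining row of the form
$$w(y)=\min_j(y_j+p_j).$$
Every optimal assignment gives that row a column attaining this minimum. The next lemma shows that such functions are nearly linear along the coupling.

**Lemma 7** *Fix $p\in\mathbb R^n$. Let $u$ be uniform on $[0,1]^n$, let $x$ be its $\nu$-image, and put $h=\bar x-\bar u$. Let $J$ be any random index minimizing $\bar u_j+p_j$. If $\tau\ge1$ and $|t|\le\tau$, then*
$$0\le\mathbf E\big(w(\bar u)+th_J-w(\bar u+th)\big)\le40\tau^2\ell H(\nu).$$
*In particular,*
$$0\le\mathbf Eh_J-\mathbf E\big(w(\bar x)-w(\bar u)\big)\le40\ell H(\nu).\tag{3}$$

**Proof.** Put $y_j=\bar u_j+p_j$ and $z_j=\min_{k\ne j}y_k$, and let $J'$ minimize $y_j+th_j$. The quantity being averaged is
$$R=y_J+th_J-y_{J'}-th_{J'}\ge0 .$$
It vanishes if $J=J'$. Otherwise, let $j$ be whichever of $J,J'$ has the larger $|h_j|$. Then $R\le2\tau|h_j|$ and $|y_j-z_j|\le y_{J'}-y_J\le2\tau|h_j|$. Hence
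$$R\le\sum_j2\tau|h_j|\,\mathbf 1\{|y_j-z_j|\le2\tau|h_j|\}.$$

Condition on all $u_k$ with $k\ne j$. This fixes $z_j$ and $G_j$. Let $b=\max_{0\le y\le\ell}|G_j(y)-y|$. From $u_j=G_j(x_j)$ we see that $|h_j|\le\min(b,\ell)$, and that $h_j=0$ unless $u_j\le\ell+b$. The $j$th term can therefore be nonzero only if $u_j$ lies in $[\ell,\ell+b]$ or in a fixed interval of length $4\tau b$. Its conditional expectation is at most
$$10\tau^2b\min(b,\ell)\le20\tau^2\ell\,\frac{b^2}{\ell+b}.$$
The relative entropy of a Bernoulli$(y')$ variable with respect to a Bernoulli$(y)$ variable is at least $(y'-y)^2/(2\max(y,y'))$. Apply this with $y'=G_j(y)$ at a point $y$ attaining $b$. It gives $H_j\ge b^2/(2(\ell+b))$. Summing over $j$ completes the proof. $\square$

Let $\mu$ be the uniform measure on $[0,1]^n$, and let $Y$ have $m$ independent rows with law $\mu$. For a real $(n-m)\times n$ matrix $A$, let $v_A(u)$ be the expectation of $\mathrm{AP}(A,\bar Y)$ when the first row of $Y$ is set to $u$. The values of $v_A$ lie in an interval of length $\ell$.

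**Lemma 8** *Let $A,A'$ be real $(n-m)\times n$ matrices. Let $\pi=\pi(Y)$ be an optimal assignment for $(A,\bar Y)$, and put $\beta=\mathbf E\,\mathrm{ex}_{(A',\bar Y)}(\pi)$. Then*
$$\mathrm{Var}_\mu(v_{A'}-v_A)\le160\,\ell\beta/m .$$

**Proof.** Let $\Delta$ be $v_{A'}-v_A$ minus its mean, and let $\kappa^2$ be its variance. Note that $|\Delta|\le2\ell$. Put $\alpha=1/(80\ell)$, and let $\nu$ have density $1+\alpha\Delta$. Then $H(\nu)\le\alpha^2\kappa^2$. Form $Y'$ by replacing each row of $Y$ by its $\nu$-image. Lemma 6 gives
$$\mathbf E\,\mathrm{AP}(A',\bar Y')\ge\mathbf E\,\mathrm{AP}(A',\bar Y)+m\int v_{A'}\,d(\nu-\mu).$$

We bound the same expectation from above by using the assignment $\pi$. Since $\pi$ is optimal for $(A,\bar Y)$, we may apply (3) to each row of $Y$, conditionally on the others. Thus replacing $\bar Y$ by $\bar Y'$ increases the expected cost of $\pi$ by at most $\int v_A\,d(\nu-\mu)+40\ell H(\nu)$ per row. So
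$$\mathbf E\,\mathrm{AP}(A',\bar Y')\le\mathbf E\,\mathrm{AP}(A',\bar Y)+\beta+m\int v_A\,d(\nu-\mu)+40m\ell\alpha^2\kappa^2 .$$
Since $\int(v_{A'}-v_A)\,d(\nu-\mu)=\alpha\kappa^2$, the two bounds give $m\alpha\kappa^2\le\beta+m\alpha\kappa^2/2$. $\square$

Now let $\pi=\pi(C)$ be an optimal assignment for $\bar C$, and write
$$D(A)=\mathrm{ex}_A(\pi).$$

**Lemma 9** *Let $n\ge2$, let $\nu$ be a law on $[0,1]^{n\times n}$ with bounded density, let $X$ be the $\nu$-image of $C$, and put $h=\bar X-\bar C$. If $\tau\ge1$ and $|t|\le\tau$, then*
$$\mathbf E\,D(\bar C+th)\le c_3\tau^2\ell H(\nu)\ln n .$$

**Proof.** Let $C^k$ agree with $\bar C+th$ in its first $k$ rows and with $\bar C$ in the rest. Put $B_k=\mathbf E\,D(C^k)$, so that $B_0=0$.

Fix $k$, put $m=n-k+1$, and condition on the first $k-1$ rows of $C$. Let $A$ and $A'$ be the first $k-1$ rows of $\bar C$ and of $C^{k-1}$. Row $k$ of $X$ is the $\nu_k$-image of row $k$ of $C$, where $\nu_k$ is its conditional law. Put
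$$I=\int v_A\,d(\nu_k-\mu),\qquad I'=\int v_{A'}\,d(\nu_k-\mu).$$
Let $J'$ be the column given to row $k$ by an optimal assignment for $C^{k-1}$. Writing $\mathbf E'$ for conditional expectation, Lemma 7 gives
$$0\le\mathbf E'h(k,\pi(k))-I\le40\ell H(\nu_k),\qquad 0\le\mathbf E'h(k,J')-I'\le40\ell H(\nu_k),$$
$$\mathbf E'\big(\mathrm{AP}(C^k)-\mathrm{AP}(C^{k-1})\big)\ge t\,\mathbf E'h(k,J')-40\tau^2\ell H(\nu_k).$$
Therefore
$$\mathbf E'\big(D(C^k)-D(C^{k-1})\big)\le\tau|I-I'|+80\tau^2\ell H(\nu_k).\tag{4}$$

Define $\Delta$ and $\kappa$ as in the preceding proof. For $0<\alpha\le1/(2\ell)$ we have $\ln\int e^{\pm\alpha\Delta}d\mu\le\alpha^2\kappa^2$. The variational inequality for relative entropy then gives $|I-I'|\le H(\nu_k)/\alpha+\alpha\kappa^2$. Optimizing over $\alpha$,
$$|I-I'|\le2\kappa\sqrt{H(\nu_k)}+2\ell H(\nu_k).$$
By Lemma 8, $\kappa^2\le160\,\ell\,\mathbf E'D(C^{k-1})/m$.

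Put $\eta_k=\mathbf EH(\nu_k)$, so that $\sum_k\eta_k=H(\nu)$. Taking expectations in (4) and using Cauchy–Schwarz,
$$B_k-B_{k-1}\le26\tau\sqrt{\frac{\ell B_{k-1}\eta_k}{n-k+1}}+82\tau^2\ell\eta_k .$$
Let $B=\max_kB_k$, which is finite. Summing and using Cauchy–Schwarz again,
$$B\le26\tau\sqrt{\ell B\,H(\nu)(1+\ln n)}+82\tau^2\ell H(\nu).$$
It follows that $B\le840\,\tau^2\ell H(\nu)(1+\ln n)$. $\square$

Lemma 9 says that $\pi$ remains nearly optimal after the perturbation. We need to transfer near-optimality in the other direction. For $\epsilon>0$, put $A=\bar C+(1+1/\epsilon)h$, so that $\bar C=(1+\epsilon)\bar X-\epsilon A$. Every permutation $\sigma$ satisfies $\bar X(\sigma)\le\bar X(\pi)+\mathrm{ex}_{\bar X}(\sigma)$ and $A(\sigma)\ge A(\pi)-D(A)$. Hence
$$\mathrm{ex}_{\bar C}(\sigma)\le(1+\epsilon)\,\mathrm{ex}_{\bar X}(\sigma)+\epsilon\,D\big(\bar C+(1+1/\epsilon)h\big).\tag{5}$$

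**Proof of Theorem 4.** Let $\mathrm{opt}(C)$ be the optimal assignment for $\bar C$, with ties broken by uncapped cost. It is almost surely unique, and it is uniformly distributed because the rows are exchangeable. Let $\nu$ be the law of $C$ conditioned on $\mathrm{opt}(C)\in\mathcal F$. Then $H(\nu)\le s$.

Let $X$ be the $\nu$-image of $C$, and let $\sigma=\mathrm{opt}(X)\in\mathcal F$. By Lemma 9 and (5) with $\epsilon=1$,
$$\mathbf E\,\mathrm{ex}_{\bar C}(\sigma)\le4c_3\ell s\ln n.\tag{6}$$
This proves the first assertion.

For the second, suppose the capped gap exceeds $r$ with probability greater than $e^{-t}$. Let $\nu'$ be the law of $C$ conditioned on this event, so that $H(\nu')\le t$. Let $X'$ be the $\nu'$-image of the same matrix $C$, and put $h'=\bar X'-\bar C$. Now $\bar X'=2\bar X-(\bar C+2h-h')$. The argument for (5), followed by convexity of $D$, gives
$$r<\mathrm{ex}_{\bar X'}(\sigma)\le D(\bar X')+D(\bar C+2h-h')\le D(\bar C+h')+\tfrac12D(\bar C+4h)+\tfrac12D(\bar C-2h').$$
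Taking expectations, $r<c_3\ell(8s+3t)\ln n$. So $c_2=8c_3$ suffices. $\square$

## 3 Analysis of the Uncapped Problem

We now return to the original costs and prove the main result.

**Theorem 1** *If $\mathcal F$ is $(s,K)$-spread, then whp $\mathrm{AP}_{\mathcal F}(C)-\mathrm{AP}(C)\le c_1K(1+s)(\ln n)^{13}/n$.*

The proof occupies Sections 3.1–3.3. Corollary 2 is proved in Section 3.4, and Theorem 3 in Section 3.5. We assume throughout that $n$ is large.

Besides Harris's inequality [14], we quote two results. Let $\Gamma_p$ denote a random set containing each edge independently with probability $\min(p,1)$, and independent of everything else.

**Lemma 10** (Frieze and Sorkin [13]) *There is a constant $c_4\ge1$ such that the following event $\mathcal D$ holds whp. There are numbers $u_i,v_j$ with $\sum_iu_i+\sum_jv_j=\mathrm{AP}(C)$ and $u_i+v_j\le\min\{C(i,j),\,c_4(\ln n)/n\}$ for all $i,j$.*

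This is their bound $O((\ln n)/n)$ on the optimal dual variables.

**Lemma 11** (Frankston, Kahn, Narayanan and Park [10, Theorems 1.1 and 1.6]) *Let $\mathcal W$ be an increasing family of subsets of $[n]^2$. Suppose some random member $W$ of $\mathcal W$ satisfies $\Pr(S\subseteq W)\le p^{|S|}$ for all $S$. Then $\Pr(\Gamma_{c_5p\ln n}\in\mathcal W)\ge1/2$.*

Set
$$L=\ln n,\quad\lambda_0=c_4L/n,\quad\ell=8\lambda_0,\quad\theta=1+1/L,\quad\delta=L^{-2},\quad q=24\ell L^4 .$$
An edge $e$ is *light* in a matrix $A$ if $A_e<\ell$. Let $\Lambda(A)$ be the set of light edges.

On $\mathcal D$, each edge of the optimal assignment costs at most $\lambda_0$. The dual variables are also feasible for $\bar C$, where each non-light edge has reduced cost at least $\ell/2$. Thus, on $\mathcal D$,
$$\mathrm{AP}(\bar C)=\mathrm{AP}(C),\qquad|\sigma\setminus\Lambda(C)|\le2\,\mathrm{ex}_{\bar C}(\sigma)/\ell\quad\text{for all }\sigma.\tag{7}$$

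The permutation supplied by Theorem 4 therefore has few non-light edges, but these may be very expensive. We will confine them to a set $W$ of *exempt* edges. For $\lambda<\ell$ and $g\ge0$, define
$$\mathcal A(W,\lambda,g)=\big\{A\in[0,\ell]^{n\times n}:\ \text{some }\sigma\in\mathcal F\text{ has }\mathrm{ex}_A(\sigma)\le g\text{ and }A_e\le\lambda\text{ for all }e\in\sigma\setminus W\big\}.$$
This set is closed, and it increases with $W$.

The proof has three phases.

**Phase 1.** Starting from a subset of $\mathcal A(W,\lambda,g)$ of probability $e^{-z}$, we exempt a sparse random set of edges and relax $\lambda$ and $g$ slightly. A typical matrix can then be moved into the enlarged set by changing at most $z/(12L)$ entries.

**Phase 2.** We use this in an induction that halves $z$ at each step. After $O(L)$ steps no changes are needed.

**Phase 3.** The resulting exempt set is spread. By Lemma 11, it can be replaced by the set of edges whose true cost is $\tilde O(K/n)$.

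Exposing random edges in logarithmically many rounds is an idea from [2, 10]. The weighting by an exponential of Hamming distance in Phase 1 is in the spirit of [22].

### 3.1 Phase 1

**Lemma 12** *Suppose $\lambda\ge\lambda_0$, $\theta\lambda<\ell$ and $z\ge1$. Let $\mathcal B\subseteq\mathcal A(W,\lambda,g)$ be compact, with $\Pr(\bar C\in\mathcal B)\ge e^{-z}$. Let $\Xi$ be a matrix of independent uniform $[0,\lambda_0]$ entries. There are a random edge set $W_1$, with $C,W_1,\Xi$ independent, and an edge set $T'=T'(C,W_1)$, with the following properties. Here $A_1$ is the matrix equal to $\Xi$ on $T'$ and to $\bar C$ elsewhere.*

*(a) $\Pr\big(|T'|>z/(12L)\big)\le\delta$.*

*(b) $\Pr\big(A_1\notin\mathcal A(W\cup W_1,\ \theta\lambda,\ \theta g+c_6\ell L^4z)\big)\le\delta$.*

*(c) For every increasing real function $\Psi$ of edge sets,*
$$\mathbf E\,\Psi\big(W_1\cup\Lambda(A_1)\big)\le\max_{B\in\mathcal B}\mathbf E\,\Psi\big(\Lambda(B)\cup\Gamma_{2q}\big).$$

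**Proof.** Call an edge set $T$ a *repair* of a matrix $A\in[0,\ell]^{n\times n}$ if some $B\in\mathcal B$ agrees with $A$ off $T$ and has $B_e\le\lambda$ for all $e\in T$. Call such a $B$ a *witness*. The matrices having a given repair form a compact set.

Fix an ordering of the edge sets in which smaller sets come first. Let $T(A,S)$ be the first repair of $A$ contained in $S$. For $x\in[0,1]^{n\times n}$, put
$$f(x,S)=\theta^{-|T(\bar x,S)|}/Z,$$
with $f=0$ if $S$ contains no repair. The constant $Z$ is chosen so that $\mathbf Ef(C,\Gamma_q)=1$. Matrices in $\mathcal B$ have the empty repair, so $Z\ge e^{-z}$.

Let $(X,W_1)$ have density $f$ with respect to the law of $(C,\Gamma_q)$. We realize this pair as follows. First draw $W_1$ from its marginal law, independently of $C$. Then let $X$ be the $\nu_{W_1}$-image of $C$, where $\nu_{W_1}$ is the conditional law of $X$ given $W_1$. Thus $C_e=G_e(X_e)$, where $G_e$ depends on $W_1$ and the earlier entries of $X$. Put
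$$T=T(\bar X,W_1),\qquad T'=\{e\notin W_1:\ X_e\le\lambda,\ C_e>\theta\lambda\}.$$

Relative entropy is nonnegative, so $0\le\mathbf E\ln f(X,W_1)\le z-\mathbf E|T|\ln\theta$. Together with the chain rule, this gives
$$\mathbf E|T|\le2zL,\qquad\mathbf E\,H(\nu_{W_1})\le z.\tag{8}$$

*Proof of (a).* Fix an edge $e$. Let $f_e(y,S)$ be obtained from $f(x,S)$ by setting $x_e=y$ and integrating out the later entries. Its dependence on the earlier entries is suppressed. Put $F_e(S)=\int_0^1f_e(y,S)\,dy$.

Suppose $e\notin S$, and suppose that a matrix with entry $y\le\lambda$ at $e$ has a repair contained in $S$. After adding $e$ to this repair, the same witness serves whatever the entry at $e$ is. Hence
$$f_e(y,S)\le\theta F_e(S\cup\{e\})\qquad\text{for }y\le\lambda.\tag{9}$$

Condition on $W_1=S\not\ni e$ and on the earlier entries of $X$. The event $e\in T'$ requires $\theta\lambda<C_e\le G_e(\lambda)$, and $G_e(\lambda)=\int_0^\lambda f_e(y,S)\,dy/F_e(S)$. Write $\mathbf E_0$ for expectation when $x$ is uniform and $S=\Gamma_q$. The conditioning variables have density $F_e(S)$ under this reference measure. By (9), and because $f$ increases with $S$,
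$$\begin{aligned}
\Pr(e\in T')&\le\mathbf E_0\,\mathbf 1\{e\notin S\}\Big(\int_0^\lambda f_e(y,S)\,dy-\theta\lambda F_e(S)\Big)^+\\
&\le\theta\lambda\,\mathbf E_0\,\mathbf 1\{e\notin S\}\big(f(x,S\cup\{e\})-f(x,S)\big).
\end{aligned}$$
The last difference is zero unless $e\in T(\bar x,S\cup\{e\})$, and it is always at most $f(x,S\cup\{e\})$. Changing variables from $S$ to $S\cup\{e\}$ gives
$$\Pr(e\in T')\le\theta\lambda\,\frac{1-q}{q}\,\Pr(e\in T).$$
Summing over $e$ and using (8),
$$\mathbf E|T'|\le\frac{2zL\ell}{q}=\frac{z}{12L^3}.\tag{10}$$
Markov's inequality proves (a).

*Proof of (b).* Let $B$ be a witness for the repair $T$ of $\bar X$. Let $\sigma\in\mathcal F$ be a permutation showing that $B\in\mathcal A(W,\lambda,g)$.

If $e\in\sigma\setminus(W\cup W_1)$, then $e\notin T$, and so $X_e=B_e\le\lambda$. Either $C_e\le\theta\lambda$ or $e\in T'$. In both cases the entry of $A_1$ at $e$ is at most $\theta\lambda$.

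Also $\mathrm{ex}_{\bar X}(\sigma)\le g+\ell|T|$. Applying (5) with $\epsilon=1/L$ and $h=\bar X-\bar C$,
$$\mathrm{ex}_{A_1}(\sigma)\le\theta g+\Big[\theta\ell|T|+L^{-1}D\big(\bar C+(1+L)h\big)+\ell|T'|\Big].$$
The bracket is nonnegative. Its expectation is $O(\ell zL^2)$, by (8), (10) and Lemma 9 applied conditionally on $W_1$. Markov's inequality proves (b).

*Proof of (c).* First condition on $(\bar X,W_1)$. Since $f$ depends on $x$ only through $\bar x$, this fixes every $G_e$, and each $G_e$ is linear on $[\ell,1]$. For the same reason, the entries $X_e$ with $e\notin\Lambda(X)$ are independent and uniform on $[\ell,1]$.

The corresponding entries $C_e$ are therefore independent, with $C_e$ uniform on $[G_e(\ell),1]$. Each is light with probability at most $\ell$. Since $T'\subseteq\Lambda(X)$, we obtain
$$\mathbf E\,\Psi\big(W_1\cup\Lambda(A_1)\big)\le\mathbf E\,\Psi\big(W_1\cup\Lambda(X)\cup\Gamma_\ell\big).$$

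Next condition on $(\bar X,T)$. The density $f$ is constant over the possible values of $W_1$. So $W_1\setminus T$ is distributed as $\Gamma_q\setminus T$, conditioned on $T\cup\Gamma_q$ containing no repair earlier than $T$. This is a decreasing event. By Harris's inequality, the last expectation is at most
$$\mathbf E\,\Psi\big(T\cup\Lambda(X)\cup\Gamma_q\cup\Gamma_\ell\big).$$
Finally, $T\cup\Lambda(X)\subseteq\Lambda(B)$ for a witness $B\in\mathcal B$, and $q+\ell\le2q$. This proves (c). $\square$

### 3.2 Phase 2

Put $z_r=2^rL$ and $\gamma_r=c_6\ell L^4z_r$. Define
$$\Phi_0(W,\lambda,g)=\Pr\big(\bar C\in\mathcal A(W,\lambda,g)\big),$$
$$\Phi_r(W,\lambda,g)=\mathbf E\,\Phi_{r-1}\big(W\cup\Gamma_{2q},\ \theta\lambda,\ \theta g+\gamma_r\big)\qquad(r\ge1).$$
Thus $\Phi_r$ is the probability of success after $r$ rounds of independent random exemptions. It increases with $W$.

We show that for almost every matrix in $\mathcal A(W,\lambda,g)$, exempting its light edges makes success likely for a fresh matrix. The exceptional set is
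$$\mathcal B_r(W,\lambda,g)=\big\{A\in\mathcal A(W,\lambda,g):\ \Phi_r(W\cup\Lambda(A),\lambda,g)<1-4r\delta\big\}.$$

**Lemma 13** *Let $r\ge1$, $\lambda\ge\lambda_0$ and $\theta^r\lambda<\ell$. For all $W$ and all $g\ge0$,*
$$\Pr\big(\bar C\in\mathcal B_r(W,\lambda,g)\big)\le e^{-z_r}.$$

**Proof.** We use induction on $r$. If the bound fails, then $\mathcal B_r(W,\lambda,g)$ contains a compact set $\mathcal B$ of probability at least $e^{-z_r}$. Apply Lemma 12 to $\mathcal B$, with
$$z=z_r,\qquad g'=\theta g+\gamma_r,\qquad\Psi(S)=\Phi_{r-1}(W\cup S,\theta\lambda,g').$$
Part (c) gives
$$\mathbf E\,\Psi\big(W_1\cup\Lambda(A_1)\big)\le\max_{B\in\mathcal B}\Phi_r\big(W\cup\Lambda(B),\lambda,g\big)<1-4r\delta.\tag{11}$$
We will contradict this. Put $k=z/(12L)$.

If $r=1$, then $k<1$. By (a) and (b), with probability at least $1-2\delta$ we have $\bar C=A_1\in\mathcal A(W\cup W_1,\theta\lambda,g')$. As $C$ and $W_1$ are independent, this gives $\mathbf E\Psi(W_1)\ge1-2\delta$. Since $\Psi$ is increasing, (11) is contradicted.

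Suppose $r\ge2$, and let $\mathcal B'=\mathcal B_{r-1}(W\cup W_1,\theta\lambda,g')$. By induction and independence,
$$\Pr(\bar C\in\mathcal B'\mid W_1)\le e^{-z/2}.$$
For a fixed edge set $S$, consider the matrix equal to $\Xi$ on $S$ and to $\bar C$ elsewhere. It is independent of $W_1$, and its law has density at most $\lambda_0^{-|S|}\le n^{|S|}$ with respect to that of $\bar C$. A union bound over the possible values of $T'$ gives
$$\Pr\big(A_1\in\mathcal B',\ |T'|\le k\big)\le\sum_{0\le j\le k}n^{3j}e^{-z/2}\le2e^{-z/4}\le\frac2n\le\delta .$$

Combining this with (a) and (b), with probability at least $1-3\delta$ the matrix $A_1$ lies in $\mathcal A(W\cup W_1,\theta\lambda,g')\setminus\mathcal B'$. On that event, $\Psi(W_1\cup\Lambda(A_1))\ge1-4(r-1)\delta$. The left side of (11) is therefore at least $1-(4r-1)\delta$, which is again a contradiction. $\square$

### 3.3 Phase 3

So far we have assumed nothing about $\mathcal F$. Now let $\rho$ be a measure showing that $\mathcal F$ is $(s,K)$-spread. We may assume that $s\le\ln n!$.

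Let $R\ge1$ be least with $z_R\ge s+L$. Then $z_R\le2(s+L)$ and $R\le2L$. Put
$$\lambda^*=\theta^R\lambda_0\le e^2\lambda_0<\ell,\qquad g^*=\sum_{r=1}^R\theta^{r-1}\gamma_r=O\big(\ell L^4(s+L)\big).$$

Independently of $C$, draw $\pi_0$ from $\rho$. Then draw a uniform cost matrix $C_0$ conditioned to have optimal assignment $\pi_0$. The law of $C_0$ has density at most $e^s$.

The event $\mathcal D$ is invariant under row permutations, so it is independent of the optimal assignment. Hence $C_0$ satisfies $\mathcal D$ whp, and in that case $\bar C_0\in\mathcal A(\emptyset,\lambda_0,0)$. By Lemma 13,
$$\Pr\big(\bar C_0\in\mathcal B_R(\emptyset,\lambda_0,0)\big)\le e^{s-z_R}\le1/n .$$
So whp $\Phi_R(\Lambda(C_0),\lambda_0,0)\ge1-4R\delta=1-o(1)$. Put $W^*=\Lambda(C_0)\cup\Gamma_{2Rq}$, which is independent of $C$. Unwinding the definition of $\Phi_R$ gives
$$\Pr\big(\bar C\in\mathcal A(W^*,\lambda^*,g^*)\big)=1-o(1).\tag{12}$$

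We next check that $W^*$ is spread. Given $\pi_0$ and the costs of its edges, the other entries of $C_0$ are independent uniform variables conditioned on an increasing event. By Harris's inequality, any $j$ of them are all light with probability at most $\ell^j$. Splitting an edge set $S$ among $\pi_0$, $\Lambda(C_0)\setminus\pi_0$ and $\Gamma_{2Rq}$ in all possible ways, we find
$$\Pr(S\subseteq W^*)\le p^{|S|},\qquad p=\frac Kn+\ell+2Rq=O\Big(\frac{K+L^6}{n}\Big).$$

Consider the increasing family
$$\mathcal W(\bar C)=\{W:\ \bar C\in\mathcal A(W,\lambda^*,g^*)\}.$$
By (12), whp $\bar C$ is such that $\Pr(W^*\in\mathcal W(\bar C)\mid\bar C)\ge1/2$. Fix such a value of $\bar C$. Conditioning $W^*$ to lie in $\mathcal W(\bar C)$ verifies the hypothesis of Lemma 11 with parameter $2p$. Taking the union of $\lceil L\rceil$ independent trials gives
$$\Pr\big(\Gamma_{p^*}\in\mathcal W(\bar C)\big)\ge1-2^{-L},\qquad p^*=2c_5pL\lceil L\rceil .$$

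Given $\bar C$, the non-light entries of $C$ are independent and uniform on $[\ell,1]$. Hence the set $\{e:C_e\le\ell+p^*\}$ stochastically dominates $\Gamma_{p^*}$, and whp it lies in $\mathcal W(\bar C)$.

Thus whp there is a $\sigma\in\mathcal F$ with $\mathrm{ex}_{\bar C}(\sigma)\le g^*$, all of whose edges have true cost at most $\ell+p^*$. By (7), whp
$$C(\sigma)-\mathrm{AP}(C)\le g^*+\frac{2g^*}{\ell}\,p^*=O\Big(\frac{(K+L^6)(s+L)L^6}{n}\Big).$$
This is $O(K(1+s)L^{13}/n)$, and Theorem 1 is proved. $\square$

### 3.4 Proof of Corollary 2

For (a), place the cities uniformly at random on a fixed union of directed cycles of the prescribed lengths. This gives a uniform member of $\mathcal F$. An automorphism of the fixed digraph is determined by the image of one vertex from each cycle. So $|\mathcal F|\ge n!/n^k$, and we may take $s=kL$.

For (b), place the cities uniformly at random on one directed $n$-cycle. Then interchange $a_i$ and $b_i$ whenever they occur in the wrong order from the depot. This gives a uniform member of $\mathcal F$, and we may take $s=L+k\ln2$.

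In both cases, any $v$ given cities occupy given positions with probability at most $2^v/(n)_v\le(2e/n)^v$, where $(n)_v$ is the falling factorial. Let $S$ be an edge set contained in a member of $\mathcal F$, and suppose it consists of $a$ paths and $b$ cycles. It spans $v=|S|+a\le2|S|$ cities, and $b\le|S|/L$. It has at most $n^{a+b}$ embeddings in the fixed digraph. Therefore
$$\Pr(S\subseteq\pi)\le n^{a+b}(2e/n)^v\le(4e^3/n)^{|S|}.$$
Theorem 1 now applies with $K=4e^3$. $\square$

### 3.5 Proof of the lower bounds

**Proof of Theorem 3(a).** Put $b=\lceil n/10\rceil$, and let $\mathcal F$ consist of the permutations mapping $[k]$ into $[b]$. Its density is $(b)_k/(n)_k\ge20^{-k}\ge e^{-3k}$. If $S$ has $a$ edges in the first $k$ rows and $a'$ in the others, a uniform member of $\mathcal F$ contains $S$ with probability at most
$$\frac{1}{(b)_a\,(n-k)_{a'}}\le\Big(\frac{30}n\Big)^{|S|}.$$
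So $\mathcal F$ is $(3k,30)$-spread.

Keep $\ell=8\lambda_0$, and put $x=1/(10n)$. Given rows $2,\dots,n$, write $\mathrm{AP}(\bar C)=\min_jy_j$, where $y_j=\bar C(1,j)+p_j$. Let $\mathcal E$ be the event that the minimum is attained at some $j>b$ and that every other $y_{j'}$ is larger by more than $x$.

For each $j$, the probability that $(1,j)$ is light and $0\le\min_{j'\ne j}y_{j'}-y_j\le x$ is at most $x$. By (7), whp every minimizing edge is light. Symmetry among the columns now gives
$$\Pr(\mathcal E)\ge(0.9-o(1))(1-b/n)\ge0.8 .$$
Let $A$ be the last $n-k$ rows of $\bar C$, and put $\xi=\Pr(\mathcal E\mid A)$. By Markov's inequality, $\Pr(\xi\ge1/2)\ge0.6$.

Add $x$ to every entry $\bar C(i,j)$ with $i\le k$ and $j>b$. This does not change the cost of any member of $\mathcal F$. Making the change in row 1 alone never lowers AP, and on $\mathcal E$ it raises AP by $x$. Lemma 6, with $m=k$, therefore gives
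$$\mathbf E\big(\mathrm{AP}_{\mathcal F}(\bar C)-\mathrm{AP}(\bar C)\mid A\big)\ge kx\xi .$$
Changing one row of $C$ alters the capped gap by at most $2\ell$. Its conditional variance is thus $O(k\ell^2)=o(k^2/n^2)$. By Chebyshev's inequality, the capped gap is at least $k/(30n)$ with probability at least $0.6-o(1)$. By (7), whp the uncapped gap is at least as large. $\square$

**Proof of Theorem 3(b).** For $\beta>0$, define a probability measure on all permutations by $P(\sigma)=e^{-\beta\,\mathrm{ex}_C(\sigma)}/Z$. Then $\ln Z$ is nonnegative and at most the Shannon entropy of $P$. By subadditivity,
$$\ln Z\le\sum_e\mathsf h\big(P(e\in\sigma)\big),$$
where $\mathsf h$ is the binary entropy function with natural logarithms.

Given the other costs, $P(e\in\sigma)=1/(1+\exp(\beta(C_e-a)))$ for some real $a$. Since $\int_{\mathbb R}\mathsf h(1/(1+e^y))\,dy=2\zeta(2)<3.3$, we have $\mathbf E\ln Z\le3.3n^2/\beta$. By symmetry, $\mathbf EP(\mathcal F)\le e^{-s}$.

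With probability at least $1/2$, therefore, both $\ln Z\le13.2n^2/\beta$ and $P(\mathcal F)\le4e^{-s}$. Considering the cheapest member of $\mathcal F$, on this event we have
$$\beta\big(\mathrm{AP}_{\mathcal F}(C)-\mathrm{AP}(C)\big)\ge s-\ln4-13.2n^2/\beta .$$
For $\beta=53n^2/s$ the right side is at least $s/2$, which proves the claim. $\square$

## 4 A sampling algorithm

It remains to prove Theorem 5.

**Theorem 5** *Let $n\ge2$ and $|\mathcal F|\ge e^{-s}n!$. Given $C$, $\ell$ and a membership oracle, one can find $\sigma\in\mathcal F$ in expected time $O(n^{10}e^s)$ such that $\mathbf E(\bar C(\sigma)-\mathrm{AP}(\bar C))\le c_2\ell s\ln n+1/n$.*

The algorithm imitates the coupling of Section 2, with samples in place of distribution functions. Coordinatewise algorithms of this kind were developed for Hamming distance by Etesami, Mahloujifar and Mahmoody [9], and for transport in product spaces in [3].

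**Proof.** As in the proof of Theorem 4, let $\nu$ be the law of $C$ conditioned on $\mathrm{opt}(C)\in\mathcal F$. Put $M=n^5$. Construct a matrix $X$ entry by entry, doing the following at each edge $e$.

1. Fill all entries from $e$ onward with fresh uniform values, and test whether the resulting matrix has $\mathrm{opt}\in\mathcal F$. Repeat until there have been $M$ successes.
2. Among the $M$ successful values at $e$, let $X_e$ be the $\lceil MC_e\rceil$th smallest.

Return $\sigma=\mathrm{opt}(X)$.

The successful values are independent samples from the conditional law of entry $e$ under $\nu$. The rank $\lceil MC_e\rceil$ is uniform, and is independent of these samples and of all earlier steps. So $X$ has law exactly $\nu$, and $\sigma\in\mathcal F$ almost surely.

Put $U_e=G_e(X_e)$. Then $U$ is a uniform matrix, and almost surely $X$ is its $\nu$-image. By (6),
$$\mathbf E\,\bar U(\sigma)\le\mathbf E\,\mathrm{AP}(\bar U)+c_2\ell s\ln n=\mathbf E\,\mathrm{AP}(\bar C)+c_2\ell s\ln n .$$

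Given $C_e$, the variable $U_e$ is the $\lceil MC_e\rceil$th smallest of $M$ independent uniform variables. Its mean is within $1/M$ of $C_e$, and its variance is at most $1/(4M)$. Hence $\mathbf E(U_e-C_e)^2\le1/M$, and
$$\mathbf E\,|\bar C(\sigma)-\bar U(\sigma)|\le\sum_i\mathbf E\max_j|C(i,j)-U(i,j)|\le n\sqrt{n/M}=1/n .$$
This proves the bound on the cost.

Let $Z_e$ be the success probability of one trial at $e$, as a function of the earlier entries, and put $Z=|\mathcal F|/n!$. The earlier entries of $X$ have density $Z_e/Z$, so $\mathbf E(1/Z_e)\le1/Z\le e^s$. The expected total number of trials is therefore at most $n^2Me^s$. Each trial needs one membership test and the solution of one assignment problem, which takes time $O(n^3)$. $\square$

## References

[1] D. Aldous, The $\zeta(2)$ limit in the random assignment problem, *Random Structures Algorithms* 18 (2001), 381–418.

[2] R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, *Ann. of Math.* 194 (2021), 795–815.

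[3] S. Beigi, O. Etesami, M. Mahmoody and A. Najafi, New algorithmic directions in optimal transport and applications for product spaces, 2025.

[4] P. Bennett, A. Frieze and W. Pegden, Expected cost in combinatorial optimization under color constraints, arXiv:2608.03608.

[5] M. Buck, C. Chan and D. Robbins, On the expected value of the minimum assignment, *Random Structures Algorithms* 21 (2002), 33–58.

[6] I. D'Ambrosio, Exact asymmetric TSP in polynomial expected time, arXiv:2612.33861.

[7] A. Dress and W. Wenzel, Valuated matroids, *Adv. Math.* 93 (1992), 214–250.

[8] M. Dyer and A. Frieze, On patching algorithms for random asymmetric travelling salesman problems, *Math. Programming* 46 (1990), 361–378.

[9] O. Etesami, S. Mahloujifar and M. Mahmoody, Computational concentration of measure: optimal bounds, reductions, and more, *Proc. SODA* (2020); arXiv:1907.05401.

[10] K. Frankston, J. Kahn, B. Narayanan and J. Park, Thresholds versus fractional expectation-thresholds, *Ann. of Math.* 194 (2021), 475–495; arXiv:1910.13433.

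[11] A. Frieze and P. Michaeli, Karp's patching algorithm on random perturbations of dense digraphs, arXiv:2209.06279.

[12] A. Frieze, W. Pegden, G. Sorkin and T. Tkocz, Minimum-weight combinatorial structures under random cost-constraints, arXiv:1910.08977.

[13] A. Frieze and G. Sorkin, The probabilistic relationship between the assignment and asymmetric traveling salesman problems, *SIAM J. Comput.* 36 (2007), 1435–1452.

[14] T. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* 56 (1960), 13–20.

[15] R. Karp, A patching algorithm for the nonsymmetric traveling-salesman problem, *SIAM J. Comput.* 8 (1979), 561–573.

[16] R. Karp and J. M. Steele, Probabilistic analysis of heuristics, in *The Traveling Salesman Problem*, Wiley, 1985, 181–205.

[17] H. Knothe, Contributions to the theory of convex bodies, *Michigan Math. J.* 4 (1957), 39–52.

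[18] K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory* 32 (1986), 445–446.

[19] M. Rosenblatt, Remarks on a multivariate transformation, *Ann. Math. Statist.* 23 (1952), 470–472.

[20] J. Salez, The interpolation method for random graphs with prescribed degrees, *Combin. Probab. Comput.* 25 (2016), 436–447.

[21] D. Speyer and B. Sturmfels, The tropical Grassmannian, *Adv. Geom.* 4 (2004), 389–411.

[22] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* 81 (1995), 73–205.

[23] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996), 587–600.
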